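\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\EW}{EW}
\DeclareMathOperator{\SV}{SV}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\SD}{SD}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Simple Proof of Fair Incentives for Early Arrival\\
in Solvable 0-1 Cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online cooperative game, value has to be shared while the players are still arriving. For solvable 0-1 monotone games, Ge, Zhang and Zhao showed that Weighted Value-Sharing with non-increasing weights is Shapley-fair, online individually rational, incentivizing for early arrival and monotone on symmetric players. They also showed that its equal-weight case, Egalitarian Value-Sharing (EVS), is the fairest mechanism having these properties on the game and all its subgames: it maximizes egalitarian welfare and, among anonymous mechanisms, minimizes the expected squared distance to the Shapley value. We give a short, self-contained proof of these results. It is built on one quantity, the number of critical players there would be if a given player came first, and it reduces the comparison of distances to one inner product in each order. The proof also shows that, for the distance summed over the players, anonymity is unnecessary and EVS is the only minimizer.
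\end{abstract}

\section{Introduction}

Many collaborations gain their members one at a time and cannot postpone payment until the last one has appeared. The rule for sharing value then affects when people choose to join. If newcomers are paid their marginal contributions, for example, each of two complementary partners prefers to let the other go first.

\citet{ge2024} modeled this situation as an online cooperative game. They asked for mechanisms that never take value back (\emph{online individual rationality}, OIR), never reward a delay (\emph{incentives for early arrival}, I4EA), and pay the Shapley value on average over the arrival orders (\emph{Shapley-fairness}, SF). They determined the 0-1 monotone games for which this is possible, called \emph{solvable}, and solved them by giving the whole value to one player.

\citet{ge2026} then studied fairness within the order that actually occurs. They added the requirement that the earlier of two symmetric players gets at least as much as the later one (\emph{monotonicity on symmetric players}, MOS). Their main result, for solvable games, has three parts (their Theorems~2--4). The Weighted Value-Sharing mechanisms (WVS) with non-increasing weights have all four properties. Among mechanisms with these properties, Egalitarian Value-Sharing (EVS) maximizes the smallest share of a critical player. Among the anonymous ones, it also minimizes the expected squared distance to the Shapley value.

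Their proof uses an induction on the player set to identify who can be paid. It checks I4EA by a case analysis of adjacent swaps, following the changes of the marginal player and of an auxiliary prefix, and it bounds the smallest share recursively. Finally, it builds a partition of all orders for each player and solves a minimization problem on every cell. We ask: \textit{can the same result be obtained by comparing allocations directly?}

Two ideas make this possible. The first is to attach to \emph{every} player $j$ the number $d_j$ of critical players there would be if she came first. She cannot change $d_j$ by moving. Under WVS, a critical player receives at least an amount determined by $d_j$, and exactly that amount if she is marginal. This settles at once all delays that make her marginal. The second idea is to compare mechanisms by their distance to the origin. EVS need not be closest to the Shapley value in each order, but its allocation is the \emph{shortest vector} in each order. Under SF, the two squared distances differ in expectation by a constant.

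Our contributions are the following.
\begin{itemize}
\item We prove all three parts from the definitions, without induction, recursion, adjacent swaps or player-specific partitions. No earlier result is assumed.
\item For the distance summed over the players, the same argument removes the anonymity assumption and shows that EVS is the unique minimizer. As in the original result, the game is solvable and the competing mechanisms have the four properties on its subgames as well.
\end{itemize}

\textbf{Preliminaries} fixes the model. \textbf{Fairness in a Single Order} recalls the fairness criteria and states two constraints on every competing mechanism. \textbf{The Mechanism} defines WVS and states the theorems. The arguments are collected in \textbf{The Proofs}.

\subsection{Related Work}

\paragraph{Incentives for Early Arrival}
The model, critical players and solvability are due to \citet{ge2024}; see \citet{zhao2025} for an overview. The mechanisms and fairness criteria studied here are due to \citet{ge2026}, whose proof is the only earlier one we know. We keep three of its ideas. We obtain SF by exchanging critical players, as they do. Our Proposition~\ref{prop:cap} performs their recursion in one move. Our Proposition~\ref{prop:support} is the main assertion of their Theorem~1, and we too compare SF before and after the last arrival. They make this comparison for the marginal player, inside an induction. We make it for a non-critical player, where it gives the conclusion immediately. In related models, \citet{zhang2025} treat cost sharing by rearranging the arrival order, and \citet{aziz2025} study participation axioms and equal-sharing rules.

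\paragraph{Payments along Random Orders}
The comparison before and after the last arrival is a form of the classical recursion for the Shapley value \citep[see][]{maschler1989}. Our inner-product step is the standard test for the point of a convex set nearest to the origin. \citet{lim2026} studies a different entry model, in which players compare expected payoffs. There too, deterring delay bounds the entrant's share, and the bound leads to equal sharing.

\section{Preliminaries}

We follow the definitions of \citet{ge2024,ge2026}, with lighter notation.

\subsection{The Model}

A \emph{0-1 monotone game} on a finite set $N$ is a function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(T)\le v(S)$ for $T\subseteq S$. A coalition is \emph{winning} if its value is $1$ and \emph{losing} otherwise. Players $j,k$ are \emph{symmetric} if $v(T\cup\{j\})=v(T\cup\{k\})$ for all $T\subseteq N\setminus\{j,k\}$. The restrictions $v_{|S}$, for $S\subseteq N$, are the subgames, or \emph{local games}, of $v$. They include $v$ itself.

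Let $\Pi(S)$ be the set of orders of $S$. A \emph{prefix} of an order $\pi$ is the set of its first $t$ players for some $t\ge0$, and $\pi_{|S}$ is the order induced on $S$. To \emph{advance} a player is to move her to a weakly earlier position, keeping the order of the others.

\begin{definition}[Mechanism]
A \textbf{mechanism} $\phi$ assigns to a game and an order of its players a vector of non-negative shares, whose sum is the value of the whole player set. When the prefix $S$ of $\pi$ has arrived, the shares held are $\phi(v_{|S},\pi_{|S})$. The mechanism is \textbf{anonymous} if renaming the players in the game and the order renames the shares accordingly.
\end{definition}

We fix a 0-1 monotone game $v$ and write $\phi(\sigma)$ for $\phi(v_{|S},\sigma)$ when $\sigma\in\Pi(S)$. The \emph{marginal contribution} of $j$ is $\MC_j(\sigma)=v(T\cup\{j\})-v(T)$, where $T$ is the set of her predecessors in $\sigma$. A player absent from $\sigma$ has share $0$ and marginal contribution $0$. Unless stated otherwise, $\E$ is the expectation over a uniform $\pi\in\Pi(N)$. The \emph{Shapley value} \citep{shapley1953} is the vector $\SV=\E[\MC(\pi)]$.

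\begin{definition}[OIR, I4EA, SF]
On the game $v$, a mechanism $\phi$ is
\begin{itemize}
\item \textbf{OIR} if $\phi_j(\pi_{|T})\le\phi_j(\pi_{|S})$ for all $j$, all $\pi\in\Pi(N)$ and all prefixes $T\subseteq S$ of $\pi$;
\item \textbf{I4EA} if $\phi_j(\sigma)\ge\phi_j(\pi)$ whenever $\sigma$ arises from $\pi\in\Pi(N)$ by advancing $j$;
\item \textbf{SF} if $\E[\phi(\pi)]=\SV$.
\end{itemize}
\end{definition}

If $N$ is losing, all shares vanish and there is nothing to prove. We therefore assume $v(N)=1$.

\subsection{The Critical Players}

\begin{definition}
Let $P(\pi)$ be the shortest winning prefix of $\pi\in\Pi(N)$. Its last member is the \textbf{marginal player}. The \textbf{critical players}, of whom she is the last, form the set
\[
\CR(\pi)=\{j\in P(\pi)\mid v(P(\pi)\setminus\{j\})=0\}.
\]
\end{definition}

\begin{definition}[Solvability]
The game $v$ is \textbf{solvable} if $v(\{j\})=1$ whenever $j$ is the only member of some winning coalition whose removal makes it losing.
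\end{definition}

Local games of a solvable game are clearly solvable. We will use four observations, which hold in every 0-1 monotone game and are verified in \textbf{The Proofs}.

\begin{observation}\label{ob:freeze}
If $\phi$ is OIR and $S$ is a winning prefix of $\pi$, then $\phi(\pi)=\phi(\pi_{|S})$.
\end{observation}

\begin{observation}\label{ob:sym}
Any two members of $\CR(\pi)$ are symmetric in $v_{|P(\pi)}$.
\end{observation}

\begin{observation}\label{ob:advance}
If $\sigma$ arises from $\pi$ by advancing $j\in\CR(\pi)$, then $P(\sigma)\subseteq P(\pi)$ and $\CR(\sigma)\supseteq\CR(\pi)$. If $j$ is not marginal in $\pi$, both inclusions are equalities and the marginal player is unchanged.
\end{observation}

\begin{observation}\label{ob:exchange}
Let $\phi$ be anonymous and OIR, and let $\pi$ be uniform. Conditional on the set $P(\pi)$, which determines $\CR(\pi)$, the shares of the critical players are identically distributed.
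\end{observation}

\section{Fairness in a Single Order}

The next two definitions are those of \citet{ge2026}.

\begin{definition}[MOS]
A mechanism $\phi$ is \textbf{MOS} on $v$ if $\phi_j(\pi)\ge\phi_k(\pi)$ whenever $j,k$ are symmetric in $v$ and $j$ precedes $k$ in $\pi\in\Pi(N)$.
\end{definition}

\begin{definition}[EW, SD]
The \textbf{egalitarian welfare} of $\phi$, its \textbf{Shapley distance} on player $j$, and its total Shapley distance are
\[
\EW^\phi(\pi)=\min_{j\in\CR(\pi)}\phi_j(\pi),\qquad
\SD_j^\phi(\pi)=(\phi_j(\pi)-\SV_j)^2,\qquad
\SD^\phi(\pi)=\sum_{j\in N}\SD_j^\phi(\pi).
\]
\end{definition}

\citet{ge2026} define the distance for one player and sum it over the players in their proof. We cover both versions.

Call a mechanism \emph{admissible} for $v$ if it is SF, OIR, I4EA and MOS on every local game of $v$. The competitors of EVS in \citet{ge2026} have these properties on all solvable games (see their Theorem~1 and Proposition~1), so they are admissible for each solvable $v$. Example~\ref{ex:local} below shows that the local games cannot be left out.

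\subsection{Two Constraints on the Shares}

\begin{definition}
Let $\pi^j$ be the order $\pi$ with player $j$ moved to the front. The \textbf{front count} of $j$ is
\[
d_j(\pi)=|\CR(\pi^j)|.
\]
\end{definition}

The front count of $j$ depends only on the order of the other players. In a single order, the following two facts are all that we need to know about a competing mechanism.

\begin{proposition}\label{prop:support}
If $\psi$ is SF and OIR on every local game of $v$, then $\psi_j(\pi)=0$ for all $\pi\in\Pi(N)$ and $j\notin\CR(\pi)$.
\end{proposition}

\begin{proposition}\label{prop:cap}
If $\psi$ is OIR, I4EA and MOS on every local game of $v$, and $i$ is the marginal player of $\pi\in\Pi(N)$, then $\psi_i(\pi)\le 1/d_i(\pi)$.
\end{proposition}

\section{The Mechanism}

Take weights $w(1)\ge w(2)\ge\dots\ge0$, with $w(1)>0$ so that the ratios below are defined, and put
\[
W(k)=w(1)+\dots+w(k),\qquad a(k)=\frac{w(k)}{W(k)}.
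\]
The sequence $a$ is non-increasing, and $a(1)=1$.

\begin{definition}[WVS and EVS; \citealp{ge2026}]
Let $v$ be solvable. Let $c_1,\dots,c_m$ be the critical players of $\pi$ in order of arrival, so that $i=c_m$ is marginal. \textbf{WVS} pays
\begin{equation}\label{eq:wvs}
\phi_i(\pi)=a(d_i(\pi)),\qquad
\phi_{c_t}(\pi)=\frac{w(t)}{W(m-1)}\bigl(1-a(d_i(\pi))\bigr)\quad(1\le t<m),
\end{equation}
and pays nothing to the other players. The same rule is used in every winning local game. \textbf{EVS}, denoted by $e$, is the case of constant weights, where $a(k)=1/k$.
\end{definition}

This is the original mechanism in different notation. In place of $d_i(\pi)$, \citet{ge2026} count the critical players of the \emph{minimal critical prefix} $T\cup\{i\}$, where $T$ is the shortest prefix of $\pi$ that wins together with $i$. That set is exactly $P(\pi^i)$, so the two counts agree.

The shares are non-negative, and they visibly sum to $1$ if $m>1$. If $m=1$, solvability gives $v(\{i\})=1$, so $d_i(\pi)=1$ and $\phi_i(\pi)=1$. This is our only use of solvability.

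\begin{example}
Following \citet{ge2026}, let a coalition win when it contains $\{A,B,C\}$ or $\{A,B,D\}$. In $\pi=[C,A,D,B]$ the critical players are $A$ and $B$. The order $\pi^B=[B,C,A,D]$ has three critical players, so EVS gives $1/3$ to $B$ and $2/3$ to $A$.
\end{example}

\subsection{Properties}

The following statements contain Theorems~2, 3 and~4 of \citet{ge2026}, in that order. The norm is Euclidean.

\begin{theorem}\label{thm:wvs}
On every solvable game, WVS with non-increasing weights is SF, OIR, I4EA and MOS. In particular, it is admissible for every solvable game.
\end{theorem}

\begin{theorem}\label{thm:ew}
Let $v$ be solvable and let $\psi$ be admissible for $v$. Then $\EW^{e}(\pi)\ge\EW^\psi(\pi)$ for every $\pi\in\Pi(N)$.
\end{theorem}

\begin{theorem}\label{thm:sd}
Let $v$ be solvable and let $\psi$ be admissible for $v$. Then
\begin{equation}\label{eq:sd}
\E[\SD^\psi(\pi)]\ \ge\ \E[\SD^{e}(\pi)]+\E\|\psi(\pi)-e(\pi)\|^2 .
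\end{equation}
Thus EVS minimizes the expected total distance, and every admissible minimizer agrees with it on all of $\Pi(N)$. If $\psi$ is also anonymous, then $\E[\SD_j^\psi(\pi)]\ge\E[\SD_j^{e}(\pi)]$ for each player $j$.
\end{theorem}

The next example is not used in the proofs. It shows that SF on $v$ alone would not make EVS a minimizer, even among anonymous mechanisms.

\begin{example}\label{ex:local}
On $N=\{A,B,C,D\}$, let a coalition win when it contains $\{A,B\}$ or $\{C,D\}$. This game is solvable, and each Shapley value is $1/4$. EVS always pays $1/2$ to two players, so its total distance is $1/4$. Let $\psi$ divide the value equally among all of $P(\pi)$. It is anonymous, OIR and MOS on every 0-1 monotone game. It is also I4EA, because a member of $P(\pi)$ who advances stays in the shortest winning prefix and does not enlarge it. It is SF on $v$, since automorphisms of $v$ take any player to any other. Its expected total distance is $\frac13\cdot\frac14+\frac23\cdot\frac1{12}=\frac5{36}<\frac14$. It is not admissible, because it pays the null player $C$ in the local game on $\{A,B,C\}$.
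\end{example}

\section{The Proofs}

\subsection{The Observations}

\begin{proof}[Proof of Observation~\ref{ob:freeze}]
We have $\phi(\pi)\ge\phi(\pi_{|S})$ in every coordinate, and both vectors sum to $1$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{ob:sym}]
Let $j,k$ be distinct critical players and $T\subseteq P(\pi)\setminus\{j,k\}$. Both $T\cup\{j\}$ and $T\cup\{k\}$ are subsets of $P(\pi)$ that miss a critical player, so both lose.
\end{proof}

\begin{proof}[Proof of Observation~\ref{ob:advance}]
Every prefix of $\pi$ containing $j$ is a prefix of $\sigma$. Hence $P(\sigma)\subseteq P(\pi)$. For $k\in\CR(\pi)$, monotonicity then gives $v(P(\sigma)\setminus\{k\})=0$, so $k\in\CR(\sigma)$. If $j$ is not the marginal player $i$, then the losing set $P(\pi)\setminus\{i\}$ is also a prefix of $\sigma$. So $P(\sigma)=P(\pi)$, and this prefix still ends with $i$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{ob:exchange}]
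Condition on $P(\pi)=S$, and let $\tau$ exchange the names of two critical players $j,k$. By Observation~\ref{ob:sym}, $\tau$ preserves $v_{|S}$, so it permutes the orders with $P(\pi)=S$. Observation~\ref{ob:freeze} and anonymity give $\phi_j(\pi)=\phi_j(\pi_{|S})=\phi_k((\tau\pi)_{|S})=\phi_k(\tau\pi)$.
\end{proof}

\subsection{The Two Constraints}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
Let $S=P(\pi)$. By Observation~\ref{ob:freeze}, it suffices to show $\psi_j(\pi_{|S})=0$ for a non-critical $j\in S$. Draw $\sigma$ uniformly from $\Pi(S)$, and delete its last player to get $\sigma^-$. We always have $\MC_j(\sigma)=\MC_j(\sigma^-)$: either $j$ keeps her predecessors, or she is last and both sides are $0$. Given the deleted player, $\sigma^-$ is a uniform order of the others. So SF on the local games yields
\[
\E_\sigma[\psi_j(\sigma)]=\E_\sigma[\MC_j(\sigma)]=\E_\sigma[\MC_j(\sigma^-)]=\E_\sigma[\psi_j(\sigma^-)].
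\]
By OIR, $\psi_j(\sigma)\ge\psi_j(\sigma^-)$, so equality holds for every $\sigma$. For $\sigma=\pi_{|S}$, the players of $\sigma^-$ form a losing coalition, and therefore $\psi_j(\sigma)=\psi_j(\sigma^-)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
Let $Q=P(\pi^i)$. By Observation~\ref{ob:advance}, $i\in\CR(\pi^i)$ and $Q\subseteq P(\pi)$. Thus $Q\setminus\{i\}$ is a prefix of $\pi$. Advance $i$ to the position just after it, and call the result $\sigma$. The $d_i(\pi)$ members of $\CR(\pi^i)$ are symmetric in $v_{|Q}$ by Observation~\ref{ob:sym}, and $i$ is the last of them in $\sigma$. By I4EA, Observation~\ref{ob:freeze} and MOS on $v_{|Q}$, in turn,
\[
\psi_i(\pi)\le\psi_i(\sigma)=\psi_i(\sigma_{|Q})\le 1/d_i(\pi).\qedhere
\]
\end{proof}

\subsection{WVS Has the Four Properties}

\begin{proof}[Proof of Theorem~\ref{thm:wvs}]
Use the notation of \eqref{eq:wvs}. Observation~\ref{ob:advance} gives $d_i(\pi)\ge m$, and $d_j(\pi)=m$ for every other critical player $j$. If $m>1$, then $1-a(d_i(\pi))\ge1-a(m)=W(m-1)/W(m)$, so $\phi_{c_t}(\pi)\ge w(t)/W(m)\ge a(m)$ for $t<m$. Therefore
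\begin{equation}\label{eq:chain}
\phi_{c_1}(\pi)\ge\dots\ge\phi_{c_{m-1}}(\pi)\ge a(m)\ge\phi_i(\pi).
\end{equation}
In particular, in every order,
\begin{equation}\label{eq:floor}
\phi_j(\pi)\ge a(d_j(\pi))\ \text{ for all }j\in\CR(\pi),\text{ with equality if $j$ is marginal.}
\end{equation}

\textbf{OIR.} The shares are zero until $P(\pi)$ has arrived. From then on they depend only on the game and the order restricted to $P(\pi)$, so they do not change.

\textbf{SF.} Both $\phi$ and $\MC$ are anonymous OIR mechanisms that divide one unit among the critical players. By Observation~\ref{ob:exchange}, conditional on $P(\pi)$, both give each critical player $1/m$ in expectation and everyone else $0$. Hence $\E[\phi(\pi)]=\E[\MC(\pi)]$.

\textbf{I4EA.} Let $\sigma$ arise from $\pi$ by advancing $j$. We may assume $j\in\CR(\pi)$, since otherwise $\phi_j(\pi)=0$. Then $j\in\CR(\sigma)$ by Observation~\ref{ob:advance}. If $j=i$, then \eqref{eq:floor} and $\sigma^j=\pi^j$ give
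\[
\phi_j(\sigma)\ge a(d_j(\sigma))=a(d_j(\pi))=\phi_j(\pi).
\]
If $j\ne i$, the two orders have the same critical players and the same marginal player, and the rank $t$ of $j$ among the critical players does not increase. Moreover, $\sigma^i$ arises from $\pi^i$ by advancing $j\in\CR(\pi)\subseteq\CR(\pi^i)$, so Observation~\ref{ob:advance} gives $d_i(\sigma)\ge d_i(\pi)$. Thus neither factor of her share in \eqref{eq:wvs} decreases.

\textbf{MOS.} Let $j,k$ be symmetric, with $j$ before $k$. If $k$ is not critical, her share is $0$. If she is critical, then $j,k\in P(\pi)$ and $v(P(\pi)\setminus\{j\})=v(P(\pi)\setminus\{k\})=0$. So $j$ is critical too, and \eqref{eq:chain} applies.
\end{proof}

\subsection{EVS Is Optimal for EW}

\begin{proof}[Proof of Theorem~\ref{thm:ew}]
Let $i$ be marginal in $\pi$. By Proposition~\ref{prop:cap} and \eqref{eq:chain},
\[
\EW^\psi(\pi)\le\psi_i(\pi)\le1/d_i(\pi)=e_i(\pi)=\EW^e(\pi).\qedhere
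\]
\end{proof}

\subsection{EVS Is Optimal for Expected SD}

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
Fix $\pi$ with marginal player $i$, and put $x=\psi(\pi)$ and $y=e(\pi)$. Both vectors sum to $1$. By Propositions~\ref{prop:support} and~\ref{prop:cap}, both vanish outside $\CR(\pi)$, and $x_i\le y_i$. If $i$ is the only critical player, then $x=y$. Otherwise EVS pays the other critical players a common amount $b$, with $b\ge y_i$ by \eqref{eq:chain}, and
\[
\langle y,x-y\rangle=y_i(x_i-y_i)+b(y_i-x_i)=(b-y_i)(y_i-x_i)\ge0.
\]
In both cases,
\begin{equation}\label{eq:norm}
\|\psi(\pi)\|^2\ge\|e(\pi)\|^2+\|\psi(\pi)-e(\pi)\|^2.
\end{equation}
Every SF mechanism $\phi$ satisfies $\E[\SD_j^\phi(\pi)]=\E[\phi_j(\pi)^2]-\SV_j^2$. So averaging \eqref{eq:norm} and subtracting $\|\SV\|^2$ proves \eqref{eq:sd}.

Now let $\psi$ be anonymous, and condition on $P(\pi)$. By Observation~\ref{ob:exchange}, for $\phi\in\{\psi,e\}$ and each critical player $j$,
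\[
\E\bigl[\phi_j(\pi)^2\mid P(\pi)\bigr]=\frac{\E\bigl[\|\phi(\pi)\|^2\mid P(\pi)\bigr]}{|\CR(\pi)|}.
\]
For any other player the left side is $0$. Hence \eqref{eq:norm} gives $\E[\psi_j(\pi)^2]\ge\E[e_j(\pi)^2]$ for every $j$, and it remains to subtract $\SV_j^2$.
\end{proof}

\end{document}
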